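# What an Efficient Learner Must Reveal: Inverse Bandits with an Unknown Demonstrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer watches which arms a bandit learner pulls. It sees no rewards and knows only that the learner's regret is small. We determine exactly what it can infer. Suppose that the regret satisfies a mild uniformity condition and exceeds the Lai–Robbins term by $O((\log T)^\beta)$. If $\beta\ge1$, only the identity of the best arm must be revealed. If $1/2\le\beta<1$, one more number per suboptimal arm must be revealed: its KL divergence from optimality. If $0<\beta<1/2$, exactly two must be revealed: this divergence and the variance of the corresponding log-likelihood ratio. Instances that agree in these quantities can be made nearly indistinguishable forever. For Bernoulli rewards, the two numbers determine every mean, including the best. One estimator recovers the means from a single run of any such learner at rate $(\log T)^{-(1-2\beta)/4}$, and this exponent is optimal. With five reward levels, even the gaps can be hidden for every $\beta>0$.

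## 1 Introduction

An agent that already acts optimally tells us little about the options it rejects. Russell (1998) therefore asked whether rewards can be determined by watching an agent while it learns. Guo et al. (2022) formalized this question as the *inverse bandit* problem. They showed that one run of UCB or of successive elimination reveals the arm means, provided that the observer knows the algorithm, its confidence widths and the optimal mean.

An observer of a person or a competitor has none of this information. Guo et al. accordingly asked whether a regret guarantee could replace knowledge of the algorithm. They noted that sublinear regret is insufficient and that a natural algorithm-agnostic estimator is inconsistent. They also left randomized demonstrators open.

We answer this question by describing what a regret guarantee forces a learner to disclose. To have nearly optimal regret, a learner must collect about $\log t$ nats of evidence against each inferior arm by round $t$. With less it would fail on a nearby instance, and more would be wasteful. Its pull times therefore trace a hidden random walk of evidence. We show that the drift of this walk is expensive to conceal, its variance is cheaper, and everything else is almost free.

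**Contributions.**

- We classify the information that must be revealed at excess regret $O((\log T)^\beta)$, for every $\beta>0$ and for bounded rewards (Theorem 1 and Corollary 2). The transitions occur at $\beta=1/2$ and $\beta=1$.
- We give one estimator that extracts all of this information (Theorem 3). For Bernoulli rewards and $\beta<1/2$, it recovers all means without knowing any of them (Corollary 3), with an optimal rate exponent (Theorem 2). It applies to Thompson sampling (Proposition 2).
- We prove a one-sided, online Gaussian approximation for random walks (Proposition 1), on which the lower bounds rest.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 lists open questions. Proofs are in the appendices.

**Related work.** *Learning from a learner.* Guha et al. (2024) extend inverse bandits to linear rewards with a phased-elimination demonstrator. Petriconi et al. (2026) recover the internal gap estimates of randomized learners that are close to a reference sampling rule, given estimates of their action probabilities. Abdel Sadek et al. (2026) show that a no-regret assumption alone determines little beyond the optimal action. Our estimator targets the true rewards and assumes only regret bounds.

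*Fine behavior of bandit algorithms.* Fan and Glynn (2022) approximate logarithmic pull times by a random walk to prove central limit theorems for Gaussian Thompson sampling and UCB; see also Han (2026). We borrow this viewpoint and show that regret bounds alone enforce it. Our change of measure follows Lai and Robbins (1985), with a uniformity condition like that of Garivier et al. (2019).

*Strong approximation.* Komlós, Major and Tusnády (1975) couple a random walk to a Gaussian walk with logarithmic error. Their construction uses future increments, so a learner cannot run it.

## 2 Preliminaries

### 2.1 Bandits and excess regret

Fix $K\ge2$ and a closed set $\mathcal X\subseteq[0,1]$ containing $0$ and $1$. An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of reward laws on $\mathcal X$ with means $\mu_i$, a unique best arm $i^*$, and $\mu^*=\mu_{i^*}<1$. Bernoulli bandits are the case $\mathcal X=\{0,1\}$. Write $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Let $n_{i,t}$ count the pulls of arm $i$ in rounds up to $t$. The *demonstrator* is an arbitrary, possibly randomized, bandit algorithm.

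For $\lambda\in[0,1]$ and $\mu\in[0,1)$, put
$$\ell_{\lambda,\mu}(x)=1-\lambda+\lambda\,\frac{1-x}{1-\mu}.$$
For $i\ne i^*$ and $X\sim\nu_i$, let $\lambda_i$ maximize $\mathbb E\log\ell_{\lambda,\mu^*}(X)$, and define
$$Y_i=\log\ell_{\lambda_i,\mu^*}(X),\qquad D_i=\mathbb EY_i,\qquad V_i=\operatorname{Var}Y_i .$$
Here $D_i$ is the smallest KL divergence from $\nu_i$ to a law with mean at least $\mu^*$, and $Y_i$ is the log-likelihood ratio against that law (Honda and Takemura, 2010). For Bernoulli arms,
$$D_i=\mathrm{kl}(\mu_i,\mu^*),\qquad V_i=\mu_i(1-\mu_i)(\operatorname{logit}\mu^*-\operatorname{logit}\mu_i)^2 .$$

The asymptotically optimal regret is $\sum_{i\ne i^*}\Delta_i\log t/D_i$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). The *excess regret* is
$$\mathrm{Exc}_t(\nu)=\sum_{i\ne i^*}\Delta_i\Big(\mathbb E\,n_{i,t}-\frac{\log t}{D_i}\Big).$$

**Definition 1.** A demonstrator is *$c$-regular at horizon $T$* if, on every instance,
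$$\mathbb E[T-n_{i^*,T}]\le c\,(\log T/\Delta_{\min})^c .$$
It is *regular* if this holds with one $c$ for all $T\ge3$. It is *$\beta$-efficient* if it is regular and $\mathrm{Exc}_T(\nu)\le C_\nu(\log T)^\beta$ for every $\nu$ and $T\ge3$.

Regularity is weaker than the usual UCB guarantee. It excludes demonstrators that simply have the answer built in.

### 2.2 The inverse problem with an unknown demonstrator

The observer sees one sequence of actions. It is not given the rewards, the algorithm or $\mu^*$. We will show that what it can be sure to learn from a $\beta$-efficient demonstrator is the *signature*
$$
\operatorname{sig}_\beta(\nu)=
\begin{cases}
\big(i^*,(D_i,V_i)_{i\ne i^*}\big), & 0<\beta<1/2,\\
\big(i^*,(D_i)_{i\ne i^*}\big), & 1/2\le\beta<1,\\
i^*, & \beta\ge1 .
\end{cases}
$$
Throughout, $L=\log T$ and $\iota=\sqrt{-1}$.

## 3 Fundamental Limits on Learning from an Unknown Demonstrator

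### 3.1 Information-theoretic lower bounds

Our first theorem shows that nothing beyond the signature has to be disclosed.

**Theorem 1** (Proof in Appendix C). *Let $\beta,\delta>0$ and suppose that $\operatorname{sig}_\beta(\nu)=\operatorname{sig}_\beta(\nu')$. There is a $\beta$-efficient demonstrator for which the laws of the infinite action sequence under $\nu$ and $\nu'$ are within total variation distance $\delta$.*

This demonstrator satisfies its regret guarantees on all instances, including those other than $\nu$ and $\nu'$. The next result limits how fast Bernoulli means can be learned.

**Theorem 2** (Proof in Appendix D). *Let $\mathcal X=\{0,1\}$, and let $\nu$ have all means in $(0,1)$. Let $0<\beta<1/2$ and $(1-2\beta)/4<\gamma<1/2$. There are constants $c,C$ and, for each large $T$, an instance $\nu'$ and a demonstrator such that:*

1. *$\mu_i'-\mu_i\asymp L^{-\gamma}$ for every arm $i$;*
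2. *the demonstrator is $c$-regular at horizon $T$, and $\max_{t\le T}\mathrm{Exc}_t\le CL^\beta$ on both instances;*
3. *the total variation distance between the two laws of its first $T$ actions tends to $0$.*

### 3.2 Consequences and the main tool

Two numbers cannot describe a rich reward distribution. In fact, they need not determine its mean.

**Corollary 1** (Proof in Appendix F). *Let $\mathcal X$ be finite with at least five points, and let a suboptimal arm of $\nu$ have full support. One can change that arm's law, and its mean, without changing $\operatorname{sig}_\beta$ for any $\beta>0$. Hence no estimator of its gap is consistent for all $\beta$-efficient demonstrators, even if $\mu^*$ is known.*

To prove Theorem 1, we let the demonstrator schedule its exploration by a Gaussian decoy of its true evidence. The decoy may understate the evidence, since this only causes extra pulls. It must not overstate the evidence by much, and it must be computed online. The following coupling has both properties.

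**Proposition 1** (Proof in Appendix B). *Let $Z_n=\zeta_1+\dots+\zeta_n$, where the $\zeta_k$ are i.i.d. with mean $0$, variance $1$ and all moments finite. Let $0<\varepsilon\le1/2$. There is a random walk $G_n$ with i.i.d. $N(0,1)$ increments such that $G_n$ is a function of $\zeta_1,\dots,\zeta_n$ and an independent random seed, and*
$$G_n\le Z_n+\Xi\,n^\varepsilon\qquad\text{for all }n.$$
*Here $\Xi\ge0$ is random, and $\mathbb E\,\Xi$ is bounded in terms of $\varepsilon$ and finitely many moments of $\zeta_1$.*

## 4 A Universal Reward Estimator

### 4.1 Estimating the signature

The total number of pulls reveals $D_i$. To find $V_i$, we split logarithmic time into blocks of length $m$. The number of pulls in a block turns out to be roughly normal, with mean $m/D_i$ and variance $mV_i/D_i^3$. Expected regret controls deviations from this behavior only in $L^1$, which is too weak for a sample variance. We use the empirical characteristic function instead, as Todorov and Tauchen (2012) do for volatility.

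> **Procedure 1.** *Input:* the first $T$ actions and a block length $m$.
>
> 1. Let $\hat\imath$ be the most pulled arm, and set $J=\lfloor L/m\rfloor$.
> 2. For $i\ne\hat\imath$ and $1\le j\le J$, let $N_{i,j}$ count the pulls of arm $i$ in rounds $(e^{(j-1)m},e^{jm}]$.
> 3. Return
> $$\hat D_i=\frac L{n_{i,T}},\qquad \hat V_i=-2\hat D_i^3\,\log\Big|\frac1J\sum_{j=1}^Je^{\iota N_{i,j}/\sqrt m}\Big| .$$

Undefined outputs may be set arbitrarily.

**Theorem 3** (Proof in Appendix E). *Let the demonstrator, which may depend on $T$, be $c$-regular at horizon $T$. Suppose that $\max_{t\le T}\mathrm{Exc}_t(\nu)\le B$, where $\log L\le B=o(L)$. Then $\mathbb P(\hat\imath=i^*)\to1$, and for $i\ne i^*$,*
$$\hat D_i-D_i=O_{\mathbb P}\big(L^{-1/2}+B/L\big).$$
*If also $B^2=o(m)$ and $m=o(L)$, then*
$$\hat V_i-V_i=O_{\mathbb P}\big(B/\sqrt m+\sqrt{m/L}\big).$$
*For fixed $K$ and $c$, these bounds are uniform over demonstrators and over instances with $\Delta_{\min}$ and $1-\mu^*$ bounded below.*

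When $B=o(\sqrt L)$, the choice $m=B\sqrt L$ gives error $(B^2/L)^{1/4}$. The choice $m=L/\log L$ needs no knowledge of $B$ and is consistent for every $\beta<1/2$. Thus the signature can be estimated consistently, which gives the converse of Theorem 1.

**Corollary 2.** *If $\operatorname{sig}_\beta(\nu)\ne\operatorname{sig}_\beta(\nu')$, then for every $\beta$-efficient demonstrator, the laws of the action sequence under $\nu$ and $\nu'$ are mutually singular.*

### 4.2 A consequence: absolute rewards in Bernoulli bandits

Guo et al. give the observer $\mu^*$ because their demonstrators are invariant to shifting all rewards. For efficient Bernoulli learners, this input is unnecessary. Put $v=\hat V_i^{1/2}$, and let $\hat\mu_i$ be the unique $p\in(0,1)$ with
$$p\,e^{v\sqrt{(1-p)/p}}+(1-p)\,e^{-v\sqrt{p/(1-p)}}=e^{\hat D_i}.\tag{1}$$
Using any one $i\ne\hat\imath$, define $\hat\mu_{\hat\imath}$ by $\operatorname{logit}\hat\mu_{\hat\imath}=\operatorname{logit}p+v/\sqrt{p(1-p)}$.

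**Corollary 3** (Proof in Appendix F). *Consider a Bernoulli instance with means in $(0,1)$. Under the hypotheses of Theorem 3, with $B=o(\sqrt L)$ and $m=B\sqrt L$,*
$$\max_{1\le i\le K}|\hat\mu_i-\mu_i|=O_{\mathbb P}\big((B^2/\log T)^{1/4}\big).$$

For $B\asymp L^\beta$ the rate is $L^{-(1-2\beta)/4}$, and Theorem 2 shows that the exponent cannot be improved. The condition $B=o(\sqrt L)$ is also sharp. Indeed, all means can be moved while every $D_i$ stays fixed, and Theorem 1 hides this change at cost $O(\sqrt L)$.

The hypotheses hold for natural algorithms.

**Proposition 2** (Proof in Appendix F). *The following demonstrators are regular and have excess regret at most $O(\log\log T)$ on every instance: the upper-confidence rule of Appendix A, for any $\mathcal X$; and Thompson sampling with uniform priors, for $\mathcal X=\{0,1\}$.*

## 5 Discussion

Below excess regret $\sqrt{\log T}$, a learner discloses two numbers per inferior arm, and no guarantee of order $(\log T)^\beta$ forces a third. Whether the rewards can be recovered then depends on the reward model. Binary rewards can be recovered, while five-level ratings can be hidden.

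These results concern what is forced on all demonstrators, and a particular algorithm may reveal more. The rates are powers of $\log T$, because inferior arms are sampled only logarithmically often. We do not know whether excess regret $O(\log\log T)$ forces further disclosure. It would also be interesting to find the signature of a Markov decision process.

# Appendix

Appendix A collects basic lemmas, Appendices B–D prove the lower bounds, and Appendices E and F prove the remaining results.

The $k$-th pull of arm $i$ returns the entry $X_{i,k}$ of an i.i.d. reward tape. The *evidence* against a suboptimal arm is the random walk
$$S_{i,n}=\sum_{k\le n}\log\ell_{\lambda_i,\mu^*}(X_{i,k}).$$
We drop the arm index when it is clear and take $T$ large. Constants $C$ may change between lines and depend on fixed parameters, but never on $T$.

## A Preliminary lemmas

**Lemma 1.** *For a suboptimal arm $i$, we have $D>0$, $Y\le\bar y:=-\log(1-\mu^*)$ and $\mathbb Ee^{-Y}\le1$. For each $\varepsilon\in(0,1)$, there is a law $\nu_i^\varepsilon$ on $\mathcal X$ with mean $\mu^*+\varepsilon(1-\mu^*)$ such that $\nu_i^\varepsilon\ge(1-\varepsilon)e^{-Y}\nu_i$ as measures.*

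*Proof.* Put $\xi=(1-X)/(1-\mu^*)$, so that $e^Y=1+\lambda_i(\xi-1)\le e^{\bar y}$. The objective defining $\lambda_i$ is strictly concave and has positive slope at $0$. So $\lambda_i$ is unique and $\lambda_i,D>0$.

The left derivative at $\lambda_i$ is $\mathbb E[(\xi-1)e^{-Y}]$. It is nonnegative, and it vanishes if $\lambda_i<1$. Hence
$$\mathbb Ee^{-Y}=1-\lambda_i\mathbb E[(\xi-1)e^{-Y}]\le1 .$$
Also $\mathbb E[\xi e^{-Y}]=1$. This follows from the display if $\lambda_i<1$, and from $\xi=e^Y$ otherwise. Thus $e^{-Y}\nu_i+(1-\mathbb Ee^{-Y})\delta_1$ is a probability law with mean $\mu^*$. Mix it with $\delta_1$ using weights $1-\varepsilon$ and $\varepsilon$. ∎

In particular, $Y$ has exponential moments near zero, and $\mathbb Ee^{-sY}\le e^{-3sD/4}$ for a small constant $s>0$. Chernoff's bound gives
$$\sum_n\mathbb P\big(S_n\le Dn/2+\log(n+1)\big)<\infty.\tag{2}$$

**Lemma 2.** *Let $\tilde S_n$ be a random walk whose increments have mean $D>0$ and variance $V$. Let $f\ge0$, and let $x\ge0$ be a random variable that may depend on the walk. Then*
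$$\mathbb E\,\#\{n\ge0:\tilde S_n\le f+x\}\le \frac{f+2\,\mathbb Ex}{D}+2+\frac{3V}{D^2}.$$

*Proof.* Let $\tau$ be the first $n$ with $\tilde S_n>f$. The mean overshoot is at most $(D^2+V)/D$ (Lorden, 1970), so Wald's identity gives $\mathbb E\tau\le f/D+1+V/D^2$.

Let $H=\sup_{k\ge0}\{Dk/2-(\tilde S_{\tau+k}-\tilde S_\tau)\}$. A walk with drift $-a$ and variance $V$ has expected supremum at most $V/(2a)$ (Kingman, 1962), so $\mathbb EH\le V/D$. The count is at most $\tau+1+2(x+H)/D$. ∎

We next define an upper-confidence rule whose analysis is unaffected by extra pulls. It uses a mixture martingale, in the manner of Agrawal et al. (2021). Set $f(t)=\log(t+2)+2\log\log(t+2)$ and
$$M_{a,n}(\mu)=\int_0^1\prod_{k\le n}\ell_{\lambda,\mu}(X_{a,k})\,d\lambda,\qquad U_a(t)=\sup\{\mu\in[0,1):M_{a,n_{a,t-1}}(\mu)\le e^{f(t)}\}.$$
The *index rule* pulls an arm that maximizes $U_a(t)$.

The process $M_{i^*,n}(\mu^*)$ is a nonnegative martingale with mean one, so its supremum $M^*$ satisfies $\mathbb P(M^*>x)\le1/x$. Call round $t$ *bad* if $M^*>e^{f(t)}$. The expected number of bad rounds is at most $\sum_te^{-f(t)}<\infty$.

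**Lemma 3.** *Suppose that a demonstrator uses the index rule in some of its rounds, and let $i\ne i^*$.*

*(a) In a round $t$ that is not bad, the rule selects arm $i$ only if $S_{i,n}\le f(t)+\log(n+1)$, where $n=n_{i,t-1}$.*

*(b) The rule selects arm $i$ at most $C\log T/\Delta_i^2$ times in expectation by round $T\ge3$, with $C$ absolute.*

*Proof.* The product in $M_{i,n}$ is a nonnegative combination of the monomials $\lambda^k(1-\lambda)^{n-k}$. Each has integral $1/\big((n+1)\binom nk\big)$ and maximum at most $1/\binom nk$. So the product never exceeds $(n+1)M_{i,n}$ (Cover and Ordentlich, 1996).

If $i$ is selected in a round that is not bad, then $U_i(t)\ge U_{i^*}(t)\ge\mu^*$. Since $M_{i,n}$ is continuous and nondecreasing in $\mu$, we get $M_{i,n}(\mu^*)\le e^{f(t)}$. Therefore
$$\sum_{k\le n}\log\ell_{\lambda,\mu^*}(X_{i,k})\le f(t)+\log(n+1)\qquad\text{for every }\lambda.$$
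Taking $\lambda=\lambda_i$ proves (a).

For (b), take $\lambda=(1-\mu^*)\Delta_i/4$ and use $\log(1+z)\ge z-z^2$ for $|z|\le1/4$. The left side is then at least $n\Delta_i^2/16$, unless the first $n$ rewards have average above $\mu_i+\Delta_i/2$. That event has probability at most $e^{-n\Delta_i^2/2}$. Sum over $n\le T$ and add the bad rounds. ∎

## B Proof of Proposition 1

It suffices to construct, for each $n$, an online coupling of length $n$ with
$$\mathbb E\max_{0\le t\le n}(G_t-Z_t)\le Cn^{\varepsilon/2}.\tag{3}$$
Indeed, apply it independently on consecutive blocks of lengths $1,2,4,\dots$. If $\Xi_r$ is the maximum in (3) for the block of length $2^r$, then $\Xi=\sum_r2^{-r\varepsilon}\Xi_r$ has the required properties.

For bounded $n$, independent walks satisfy (3), so let $n$ be large. Put
$$h=n^{\varepsilon/18},\qquad \eta=h^{-4},\qquad b=h^7,\qquad w=h^8 .$$
Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$. Only one sufficiently large $M$ is needed, so the constants involve only finitely many moments.

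We will prescribe the conditional law of a randomly shifted copy of $Z_t$ given the Gaussian path. Steps 1 and 2 produce signed densities that evolve correctly. Step 3 makes them positive, and Step 4 realizes them by a coupling. Let $F$ be the law of $\zeta_1$, and write $\hat k(\theta)=\int e^{\iota\theta y}k(y)\,dy$.

**Step 1: Correction kernels.** Fix a Schwartz probability density $\kappa$ with $\hat\kappa$ supported in $[-1,1]$. For example, let $\hat\kappa$ be the normalized autocorrelation of a smooth bump. Put $\kappa_b(y)=\kappa(y/b)/b$.

The function $\omega(\theta)=\log\hat F(\theta)+\theta^2/2$ is smooth near zero, with $\omega(0)=\omega'(0)=\omega''(0)=0$. For integers $u\ge0$, define real Schwartz functions $k_u$ of integral zero by
$$\hat k_u(\theta)=\hat\kappa(b\theta)\,\big(e^{\omega(\theta)}-1\big)\,e^{u\omega(\theta)-u\eta\theta^2/2}.$$
With $s_u=(b^2+\eta u)^{1/2}$, we claim that for every $M$,
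$$|k_u(y)|\le C_M\,s_u^{-4}\,(1+|y|/s_u)^{-M}.\tag{4}$$

Write $s=s_u$ and substitute $\theta=z/s$. The last exponent becomes $\Psi(z)=u\omega(z/s)-\alpha z^2/2$, where $\alpha=\eta u/s^2=1-b^2/s^2$. On the support $|z|\le s/b$, the second derivative of $u\omega(z/s)$ has modulus at most $C\alpha/(\eta b)\le\alpha/2$. Hence
$$\operatorname{Re}\Psi\le-\alpha z^2/4\le(1-z^2)/4,\qquad|\Psi'|\le2|z|,\qquad|\Psi''|\le2 .$$
For $j\ge3$ we have $|\Psi^{(j)}|\le C_ju/s^3\le C_j$.

The function $\hat\kappa(bz/s)$ and its derivatives are bounded. The function $s^3(e^{\omega(z/s)}-1)$ and its derivatives are $O((1+|z|)^3)$. So the $j$-th derivative of $s^3\hat k_u(z/s)$ has modulus at most $C_j(1+|z|)^{3+j}e^{-z^2/4}$. Fourier inversion and integration by parts give (4).

**Step 2: A signed solution.** For now, let $g_1,g_2,\dots$ be any i.i.d. standard normals, with partial sums $G_t$. Put $\rho=\sqrt{1-\eta}$ and $a_j=1/(h\sqrt j)$. For $1\le r\le t\le n$, define
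$$\Lambda_{r,t}=\exp\Big(-\sum_{j=1}^{t-r}\big(a_jg_{r+j}+a_j^2/2\big)\Big),\qquad x_{r,t}=G_r+\rho\sum_{j=1}^{t-r}(g_{r+j}+a_j),$$
and for $0\le t\le n$, define
$$q_t(y)=\kappa_b(y-G_t)+\sum_{r=1}^t\Lambda_{r,t}\,k_{t-r}(y-x_{r,t}).$$
The shifts $a_j$ push the corrections above $G_t$, and the weights $\Lambda$ compensate for them. We have $\int q_t=1$ and
$$\mathbb E[q_{t+1}\mid g_1,\dots,g_t]=q_t*F.\tag{5}$$

To check (5), take Fourier transforms and use
$$\mathbb E\big[e^{-ag-a^2/2}\,e^{\iota\theta\rho(g+a)}\big]=e^{-\rho^2\theta^2/2}.$$
In conditional mean, each term with $r\le t$ is multiplied by $e^{\omega-\eta\theta^2/2}e^{-\rho^2\theta^2/2}=\hat F(\theta)$. The leading term of $q_{t+1}$ and its term $r=t+1$ together have transform $\hat\kappa(b\theta)e^{\omega}e^{\iota\theta G_{t+1}}$. Its conditional mean is $\hat\kappa(b\theta)e^{\iota\theta G_t}\hat F(\theta)$, as required.

**Step 3: Positivity.** Since $\sum_{j\le n}a_j^2\le(1+\log n)/h^2$, Gaussian tail bounds show that, outside an event of negligible probability,
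$$|G_t-G_r|\le h\sqrt{t-r}\quad\text{and}\quad\Lambda_{r,t}\le e\qquad\text{for all }r\le t\le n.\tag{6}$$
Assume (6), and write $u=t-r$. We have $x_{r,t}-G_t=\rho\sum_{j\le u}a_j-(1-\rho)(G_t-G_r)$ and $1-\rho\le h^{-4}$. Thus
$$\frac{\sqrt u}{2h}\le x_{r,t}-G_t\le\frac{3\sqrt u}h,\qquad\text{while}\qquad\frac{\sqrt u}{h^2}\le s_u\le b+\frac{\sqrt u}{h^2}.$$

Truncate each $k_u$ to $[-hs_u/2,hs_u/2]$. By (4), this changes $q_t$ negligibly in $L^1$. In coordinates centered at $G_t$, the truncated term of age $u$ is supported in $[-hb,4hs_u]$, and $hb=w$. The sum $R$ of the truncated terms therefore vanishes below $-w$ and satisfies
$$|R(y)|\le C\sum_{u:\,s_u\ge|y|/(4h)}s_u^{-4}\le\frac C{\eta\,(b^2+y^2/h^2)}\le\frac{Ch^6}{b^2+y^2}.\tag{7}$$

Now introduce a probability density with a light left tail and a heavy right tail:
$$p(y)=\frac{e^{y/w}}{2w}\quad(y\le0),\qquad p(y)=\frac w{2(w+y)^2}\quad(y>0).$$
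Since $\log p$ is $(2/w)$-Lipschitz and $b\le w$, we have $\kappa_b*p\ge p/C$. For the same reason, the range $|y|\le w$ in (7) contributes at most $Ch^6p/b$ to $|R|*p$.

For $y>w$, use $y^{-2}\le8p(y)/w$ together with
$$\int_0^\infty p(x-y)p(y)\,dy\le8p(x).$$
For $x\le0$, this last bound follows from monotonicity. For $x>0$, one of $y$ and $x-y$ is at least $x/2$, and $p\le4p(x)$ on $[x/2,\infty)$.

Altogether $|R|*p\le Cp/h\le\kappa_b*p$ for large $n$, so
$$0\le(\kappa_b+R)*p\le2\,\kappa_b*p .$$
The right side has negligible mass below $-hw$.

Let $\pi_t$ be the positive part of $q_t*p$, restricted to $[G_t-hw,\infty)$ and normalized to have mass one. If that part is zero, use the uniform density on $[G_t,G_t+1]$. We have shown that $\|\pi_t-q_t*p\|_1$ is negligible under (6). In general, $\|q_t\|_1\le1+C\sum_r\Lambda_{r,t}$ and $\mathbb E\Lambda_{r,t}^2\le C$. By Cauchy–Schwarz, $\mathbb E\|\pi_t-q_t*p\|_1$ is negligible.

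Put $\bar\pi_t=\mathbb E[\pi_{t+1}\mid g_1,\dots,g_t]$. By (5),
$$\sum_{t<n}\mathbb E\|\bar\pi_t-\pi_t*F\|_1\quad\text{is negligible.}\tag{8}$$

**Step 4: The coupling.** We use the splitting construction of Aumann and Maschler (1995). Regard $\pi_t$ and $\bar\pi_t$ as fixed functions of $g_1,\dots,g_t$, and draw $A_0\sim\pi_0$.

Suppose inductively that $g_1,\dots,g_t$ are i.i.d. standard normal and that $A_t$ has conditional density $\pi_t$ given them. The fresh increment $\zeta_{t+1}$ is independent of these variables, so $A_t+\zeta_{t+1}$ has conditional density $\pi_t*F$. Apply a maximal coupling kernel to it to obtain $A_{t+1}$ with conditional density $\bar\pi_t$. Then draw $g_{t+1}$ from the density
$$g\longmapsto\frac{e^{-g^2/2}}{\sqrt{2\pi}}\cdot\frac{\pi_{t+1}(A_{t+1};g_1,\dots,g_t,g)}{\bar\pi_t(A_{t+1})}.$$
Bayes' rule gives the induction hypothesis at $t+1$. The construction uses no future increments.

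By (8), except with negligible probability, $A_0+Z_t=A_t\ge G_t-hw$ for all $t\le n$. On this event, the maximum $H$ in (3) is at most $A_0+hw$. Moreover, $\mathbb P(A_0>y)\le Cw/y$ for $y>0$. Doob's inequality, applied to each walk separately, gives $\mathbb EH^2\le Cn$. Hence
$$\mathbb EH\le\mathbb E\min(H,n)+\mathbb EH^2/n\le hw+Cw\log n+C\le Cn^{\varepsilon/2}.\qquad∎$$

## C Proof of Theorem 1

It suffices to treat $\beta<1/2$, $\beta=1/2$ and $\beta=1$. Let $i^\circ$ be the common best arm of $\nu$ and $\nu'$. Let $d$ be half the smallest $D_i$, and $v$ the largest $\sqrt{V_i}$, over both instances. The constants $n_0$ and $A$ are chosen below.

**The demonstrator.** Once every arm has $n_0$ samples, the demonstrator *guesses* whichever of $\nu,\nu'$ is closer to the empirical laws of those samples. Distance here is the largest Kolmogorov distance over the arms. An *alarm* sounds if, for some arm and some $n\ge n_0$, the empirical law of its first $n$ observed rewards is farther than $n^{-1/4}$ from the guess.

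For each $i\ne i^\circ$, the demonstrator computes $S_{i,n},D_i,V_i$ as if the guess were true. It applies Proposition 1 to $(S_{i,n}-D_in)/\sqrt{V_i}$ with $\varepsilon=\min(\beta,1/2)$ and obtains $G_{i,n}$. Different arms use independent seeds. If $V_i=0$, it generates an independent Gaussian walk instead. Inputs that are impossible under the guess are handled arbitrarily.

When computed for the true instance, the $G_i$ are independent standard Gaussian walks, and
$$\tilde S_{i,n}:=D_in+\sqrt{V_i}\,G_{i,n}\le S_{i,n}+\Xi_in^\beta,\qquad\mathbb E\,\Xi_i<\infty.\tag{9}$$
Define the decoy $Q_{i,n}=\max\{dn,\;W_{i,n}-An^\beta\}$, where
$$W_{i,n}=\begin{cases}\tilde S_{i,n},&\beta<1/2,\\ D_in-v|G_{i,n}|,&\beta=1/2,\\ 0,&\beta=1.\end{cases}$$
Because the signatures agree, the decoys computed for the true instance have the same joint law under $\nu$ and $\nu'$.

In round $t$, the demonstrator follows the first applicable rule, breaking ties by arm number.

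1. Pull an arm that has fewer than $n_0+f(t)^\beta$ samples.
2. If no alarm has sounded, pull an arm $i\ne i^\circ$ with $Q_{i,n_{i,t-1}}\le f(t)$.
3. Use the index rule.

**Regularity.** Rules 1 and 2 pull each arm at most $n_0+f(T)+f(T)/d+2$ times by round $T$. With Lemma 3(b), this proves regularity, and it proves efficiency when $\beta=1$.

**Efficiency for $\beta\le1/2$.** Fix any true instance and a suboptimal arm $i$, and write $f=f(T)$. Rule 1 contributes $O(f^\beta)$ pulls, and bad rounds contribute $O(1)$ in expectation.

Suppose that the guess differs from the truth at some arm $a$. Let $\sigma$ be the first position on tape $a$ that would sound the alarm for this guess. By Hoeffding's inequality, $\sigma$ has all moments. Rule 2 is used in round $t$ only if $f(t)^\beta\le n_{a,t-1}<\sigma$, so it pulls arm $i$ at most $1+\sigma^{1/\beta}/d$ times. Incorrect guesses thus contribute $O(1)$ in expectation.

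Every other pull occurs at a count $n$ with $S_n\le f+\log(n+1)$, or with $Q_n\le f$ for the correctly computed decoy. Put $n_1=\max(f/d,2f/D_i)$. By (2), counts above $n_1$ contribute $O(1)$ in expectation.

If the truth is $\nu$ or $\nu'$, then for $n\le n_1$ either inequality implies $\tilde S_n\le f+x$, where
$$x=\log(n_1+1)+(A+\Xi_i)n_1^\beta+\mathbb 1\{\beta=\tfrac12\}\cdot2v\max_{n\le n_1}|G_n| .$$
On any other instance, only the first inequality is relevant, and we take $\tilde S=S$ and $x=\log(n_1+1)$. In both cases $\mathbb Ex=O(f^\beta)$. Lemma 2 now gives $\mathbb E\,n_{i,T}\le L/D_i+O(L^\beta)$.

**Indistinguishability.** Choose $n_0$ and $A$ so large that, under each of $\nu$ and $\nu'$, the following hold together with probability at least $1-\delta/2$:

- the guess is correct and the alarm never sounds;
- $M^*\le n_0$;
- $Q_{i,n}\le S_{i,n}-\log(n+1)$ for all $i\ne i^\circ$ and $n\ge n_0$.

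The first is possible by the Dvoretzky–Kiefer–Wolfowitz inequality, since $\sum_ne^{-2\sqrt n}<\infty$. The second fails with probability at most $1/n_0$. The third follows from (2) and (9), since $W\le\tilde S$ when $\beta\le1/2$ and $Q_{i,n}=dn$ when $\beta=1$.

On this event, suppose that round $t$ reaches Rule 3. Then $t>n_0$, so the round is not bad. Every $i\ne i^\circ$ has $S_{i,n}-\log(n+1)\ge Q_{i,n}>f(t)$ at its current count. By Lemma 3(a), the rule pulls $i^\circ$.

The actions therefore coincide with those of an ideal schedule that uses the correctly computed decoys, has no alarm, and replaces Rule 3 by pulling $i^\circ$. That schedule is a fixed function of the decoys, so it has the same law under both instances. The total variation distance is at most $\delta$. ∎

## D Proof of Theorem 2

Raise the best mean by $L^{-\gamma}$, and choose every other $\mu_i'$ so that $D_i'=D_i$. For $p<q$, the two partial derivatives of $\mathrm{kl}(p,q)$ are nonzero and have opposite signs. The implicit function theorem gives $\mu_i'-\mu_i\asymp L^{-\gamma}$ and $r_i:=\sqrt{V_i'/V_i}=1+O(L^{-\gamma})$. Since $\nu'\to\nu$, the constants in (2) and Proposition 1 can be taken independent of $T$.

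We modify the demonstrator of Appendix C. It first pulls $i^\circ$ exactly $\lceil L^2\rceil$ times and guesses the instance whose best mean is closer to the sample mean. Under either instance, this guess is wrong with probability at most $e^{-L/2}$. It then follows Rules 1–3 with $n_0=\lceil L^\beta\rceil$, no alarm, and
$$Q_{i,n}=\max\{dn,\;D_in+\sqrt{V_i}\,\bar G_{i,n}-L^\beta\}.$$
In this formula, $V_i$ always refers to $\nu$.

To define $\bar G$, let $G$ be the Gaussian walk computed for the guess with $\varepsilon=\beta/2$, and let $g_n$ be its increments. If the guess is $\nu$, put $\bar G=G$ and $E_n=0$. Otherwise put $a=L^{2\gamma-1}/\log L$ and define
$$\bar G_0=0,\qquad E_n=rG_n-\bar G_n,\qquad\bar G_n=\bar G_{n-1}+g_n+aE_{n-1}.$$
Then $E_n=(1-a)E_{n-1}+(r-1)g_n$. Under $\nu'$, this is a centered Gaussian variable with variance at most $(r-1)^2/a$.

Only decoy values with $n\le n_1=\lceil f(T)/d\rceil$ affect the first $T$ actions. On this range,
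$$\mathbb E\max_{n\le n_1}|E_n|\le CL^{1/2-2\gamma}\log L=o(L^\beta).$$
Moreover, $E_{n-1}$ is a function of $\bar G_1,\dots,\bar G_{n-1}$. By the chain rule, the KL divergence from the law of $(\bar G_n)_{n\le n_1}$ to that of a standard Gaussian walk is
$$\tfrac12\sum_{n\le n_1}a^2\,\mathbb EE_{n-1}^2\le n_1a(r-1)^2=O(1/\log L).$$
By Pinsker's inequality, the two laws of the correctly computed decoys on this range are at distance $o(1)$.

With a correct guess, $D_in+\sqrt{V_i}\,\bar G_n=\tilde S_n-\sqrt{V_i}\,E_n$, where $\tilde S_n\le S_n+\Xi n^{\beta/2}$. So, with probability tending to one, the guess is correct, $M^*\le n_0$, and
$$S_n-\log(n+1)\ge Q_n\quad(n_0\le n\le n_1),\qquad S_n-\log(n+1)\ge dn>f(T)\quad(n>n_1).$$
The ideal-schedule argument of Appendix C then proves item 3.

Regularity at horizon $T$ holds as before, with $\lceil L^2\rceil$ additional pulls. These pulls cost no regret on $\nu$ or $\nu'$. On those instances, Rule 2 pulls after a wrong guess contribute $O(Le^{-L/2})$ in expectation. For each $t\le T$, the efficiency argument of Appendix C applies with level $f(t)\le\log t+O(\log L)$ and
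$$x=L^\beta+\log(n_1+1)+\Xi n_1^{\beta/2}+\sqrt{V_i}\max_{n\le n_1}|E_n| .$$
Since $\mathbb Ex=O(L^\beta)$ and $n_0=O(L^\beta)$, item 2 follows. ∎

## E Proof of Theorem 3

The key step shows that regret bounds tie the pull counts to the passage times $\tau(x)=\min\{n\ge0:S_n\ge x\}$.

**Lemma 4.** *Under the hypotheses of Theorem 3, for all $i\ne i^*$ and $0\le x\le L$,*
$$\mathbb E\big|n_{i,\lfloor e^x\rfloor}-\tau(x)\big|\le CB .$$

*Proof.* Put $t=\lfloor e^x\rfloor$ and $N=n_{i,t}$. Both $N$ and $\tau=\tau(x)$ are integrable stopping times for the filtration of tape $i$, enlarged by the other tapes and the demonstrator's seed.

Let $\mathbb P'$ correspond to replacing $\nu_i$ by the law $\nu_i^\varepsilon$ of Lemma 1, with $\varepsilon=L^{-2}$. Arm $i$ is then best, with minimum gap $\varepsilon(1-\mu^*)$. Regularity gives $\mathbb E'[t-N]\le\mathbb E'[T-n_{i,T}]\le L^C$. Hence $\mathbb P'(N\le L^2)\le L^C/t$, by Markov's inequality if $t\ge2L^2$ and trivially otherwise.

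Changing measure on each event $\{N=n\}$ gives, for $z\ge0$,
$$\mathbb P(N\le L^2,\;S_N\le x-z)\le(1-\varepsilon)^{-L^2}e^{x-z}\,\mathbb P'(N\le L^2)\le L^Ce^{-z}.$$
With $s$ as in Appendix A, we also have
$$\mathbb E[(x-S_N)_+;N>L^2]\le s^{-1}e^{sL}\sum_{n>L^2}e^{-3sDn/4}=O(1).$$
Integrating the first bound over $z$ and adding the second yields
$$\mathbb E(x-S_N)_+\le C\log L.\tag{10}$$

By Wald's identity, $D\,\mathbb EN=\mathbb ES_N\ge\log t-C\log L$. This holds for every suboptimal arm, so every summand of $\mathrm{Exc}_t$ is at least $-C\log L$. Their sum is at most $B$, and $B\ge\log L$. Each summand is therefore at most $CB$, which gives $\mathbb ES_N\le x+CB$.

Together with (10), this shows that $\mathbb E|S_N-x|\le CB$. Since $0\le S_\tau-x\le\bar y$, another use of Wald's identity gives
$$D\,\mathbb E|N-\tau|=\mathbb E[S_{N\vee\tau}-S_{N\wedge\tau}]\le\mathbb E|S_N-S_\tau|\le CB.\qquad∎$$

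**The best arm and the drift.** Regularity and Markov's inequality give $\mathbb P(\hat\imath\ne i^*)\le L^C/T$. For $\tau=\tau(L)$, Wald's second identity gives $\mathbb E(S_\tau-D\tau)^2=V\,\mathbb E\tau=O(L)$. By Lemma 4, $\mathbb E|Dn_{i,T}-L|\le C(\sqrt L+B)$. This proves the bound on $\hat D_i$.

**The variance.** Put $a=m^{-1/2}$ and $\phi_j=\exp\big(\iota a[\tau(jm)-\tau((j-1)m)]\big)$. By Lemma 4,
$$\mathbb E\big|e^{\iota aN_{i,j}}-\phi_j\big|\le CBa.\tag{11}$$

The function $\psi(\theta)=\log\mathbb Ee^{\theta Y}=D\theta+V\theta^2/2+O(|\theta|^3)$ is analytic near zero. So $\psi(\theta)=-\iota a$ has a solution
$$\theta=-\frac{\iota a}D+\frac{Va^2}{2D^3}+O(a^3).$$
We have $\psi(\operatorname{Re}\theta)\ge\operatorname{Re}\psi(\theta)=0$. Since $\psi$ is increasing on the reals near zero, $\operatorname{Re}\theta\ge0$.

For $x\in[m-\bar y,m]$, the martingale $e^{\theta S_n+\iota an}$ is therefore bounded up to time $\tau(x)$. Also $|S_{\tau(x)}-m|\le\bar y$. Optional stopping gives
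$$\mathbb Ee^{\iota a\tau(x)}=e^{-\theta m}+O(a),\qquad\text{where}\quad|e^{-\theta m}|=e^{-V/(2D^3)}+O(a).$$

Given the walk up to $\tau((j-1)m)$, the next passage-time increment has the law of $\tau(x)$ for some such $x$. Thus $\phi_j$ has conditional mean $e^{-\theta m}+O(a)$. The conditionally centered $\phi_j$ are bounded martingale differences, so their average is $O(J^{-1/2})$ in $L^2$. With (11), we obtain
$$\mathbb E\,\bigg|\,\Big|\frac1J\sum_{j=1}^Je^{\iota aN_{i,j}}\Big|-e^{-V/(2D^3)}\bigg|\le C\Big(\frac B{\sqrt m}+\sqrt{\frac mL}\Big).$$
Taking logarithms proves the bound on $\hat V_i$, because the error of $\hat D_i$ is of smaller order.

For uniformity, the choice of $\lambda$ in Lemma 3(b) shows that $D\ge3\Delta_i^2/16$. The bounds $Y\le\bar y$ and $\mathbb Ee^{-Y}\le1$ control $\psi$ on a fixed neighborhood of zero. All constants therefore depend only on $K$, $c$ and lower bounds on $\Delta_{\min}$ and $1-\mu^*$. ∎

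## F Proofs of the corollaries and of Proposition 2

**Proof of Corollary 1.** Since $\nu_i(\{1\})>0$, we have $\lambda_i<1$, and so $\mathbb Ee^{-Y}=1$. The function $y(x)=\log\ell_{\lambda_i,\mu^*}(x)$ takes at least five distinct values on $\mathcal X$.

A nonzero combination of $1,y,y^2,e^{-y},e^y$ has at most four real zeros, by three applications of Rolle's theorem. These five functions are therefore linearly independent on $\mathcal X$. Add to $\nu_i$ a small signed measure that annihilates the first four but not $e^y$.

The result is a probability law whose mean is still below $\mu^*$. It satisfies the first-order condition $\mathbb Ee^{-y(X)}=1$, so it has the same $\lambda_i$, and hence the same $D_i$ and $V_i$. Its mean differs from $\mu_i$, because $e^{y(x)}$ is a nonconstant affine function of $x$. Theorem 1 gives the last assertion. ∎

**Proof of Corollary 3.** Write $p=\mu_i$, $q=\mu^*$, $\sigma=\sqrt{p(1-p)}$ and $v=\sqrt{V_i}>0$. Here $\lambda_i=1-p/q$, so $e^Y=p/q$ when $X=1$ and $e^Y=(1-p)/(1-q)$ when $X=0$. Consequently,
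$$Y=D_i-v(X-p)/\sigma,\qquad\operatorname{logit}q=\operatorname{logit}p+v/\sigma .$$
The identity $\mathbb Ee^{-Y}=1$ is exactly (1) at the true values.

For fixed $v>0$, the left side of (1) tends to $\infty$ as $p\to0$ and to $1$ as $p\to1$. With $a=v(1-p)/\sigma$ and $b=-vp/\sigma$, its derivative in $p$ is
$$e^a-e^b-\frac{a-b}2\,(e^a+e^b).$$
This is negative by the trapezoid inequality for the strictly convex exponential. So (1) has a unique solution, and $(p,q)$ is a smooth function of $(D_i,V_i)\in(0,\infty)^2$. Apply Theorem 3. ∎

**Proof of Proposition 2.** For the index rule, regularity is Lemma 3(b). The excess bound follows from Lemma 3(a), (2), and Lemma 2 with $x=\log(2f(T)/D_i+1)$.

For Thompson sampling we use two published results.

- The regret is $O\big((\sum_{i\ne i^*}\Delta_i^{-2})^2\log T\big)$ (Agrawal and Goyal, 2012, Theorem 2). This gives regularity.
- Let $\theta_{i,t}$ be the posterior sample of arm $i$ in round $t$. For each instance there is $b\in(0,1)$ with $\sum_t\mathbb P\big(\theta_{i^*,t}\le\mu^*-\sqrt{6t^{-b}\log t}\big)<\infty$ (Kaufmann et al., 2012, Proposition 1 and Lemma 1).

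By the first result, rounds up to $L^{3/b}$ contribute $O(\log L)$ suboptimal pulls in expectation. By the second, all but $O(1)$ of the later pulls of arm $i$, in expectation, have $\theta_{i,t}>q:=\mu^*-1/L$.

Given $s$ successes in $n$ pulls, the event $\theta_{i,t}>q$ has probability
$$\mathbb P(\mathrm{Bin}(n+1,q)\le s)\le\mathbb P(\mathrm{Bin}(n,q)\le s)\le e^{-\tilde S_n}.$$
Here $\tilde S_n$ is the log-likelihood ratio of $\mu_i$ against $q$ on those pulls. The last step is Markov's inequality, since the likelihood ratio decreases in $s$.

Rounds with $\tilde S_n>L$ therefore contribute at most $Te^{-L}=1$ in expectation. By Lemma 2, the remaining rounds contribute at most $L/\mathrm{kl}(\mu_i,q)+O(1)=L/D_i+O(1)$. ∎
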